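# On the Acquisition of Non-Gaussian Stationary Signals Using Undithered Uniform ADCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filters for uniform analog-to-digital converters (ADCs) are usually designed from the power spectral density (PSD) of the input, with the converter replaced by additive noise. We show that the phase of the pre-sampling filter can make such a description asymptotically exact, without dither, at every resolution, and with overload included. The input may be any bandlimited stationary ergodic process with finite variance and a PSD. An ideal all-pass filter delays narrow sub-bands by random amounts, drawn once, and the recovery undoes the delays. As first the delay range and then the number of sub-bands grow, input and output converge in distribution to those of a linear filter with independent additive Gaussian noise. Once the phase is optimized, the Gaussian input has the largest time-averaged mean squared error (TMSE) among these inputs, under both linear and unrestricted recovery. Under unrestricted recovery it is the only worst input, for every fixed magnitude response that passes the whole spectrum. For a rectangular PSD, sampling at or below the Nyquist rate, and linear recovery, we obtain the worst-case TMSE in closed form.

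## 1. Introduction

An acquisition system filters a continuous-time signal, samples and quantizes it, and reconstructs it from the resulting bits. Its designer usually knows the PSD of the signal but not its distribution. Since a quantizer is nonlinear, the PSD does not determine the reconstruction error. The standard remedy is to replace the quantizer by additive noise, an approximation that originates in high-resolution theory [1] and underlies the classical filter designs and the pulse-code modulation analysis of [2].

Neuhaus et al. [3] sought a design that is valid for uniform ADCs of any resolution and for any input distribution. Following [4], they used non-subtractive dither [5] and derived the TMSE-minimizing filters in closed form. Their analysis neglects overload, and the phase of the pre-sampling filter plays no role in it. Without dither, the Bussgang decomposition [6] gives exact second-order statistics for Gaussian inputs. It has been extended to the design of task-based quantizers [7], and exact limits for Gaussian vectors with linear recovery appear in [8]. These approaches require the input distribution.

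The idea of making a signal Gaussian before quantizing it is also well established. Popat and Zeger [9] used dispersive filters for this purpose on memoryless sources, and theirs is the closest precedent for our architecture. Block transforms are used in [10] to prove that Gaussian sources are the worst memoryless ones, and blockwise phase scrambling is analyzed in [11]. For vector quantizers, Gaussian codebooks attain the Gaussian distortion on all ergodic sources of the same variance [12]. The stronger property that the *error* behaves like independent Gaussian noise is known for random spherical codes [13], and related decoupling results hold for rotation-invariant and sign-randomized matrices [14], [15]. These constructions are not time-invariant filters. To our knowledge, no such result is available for the filter–ADC–filter chain with general ergodic inputs.

In this work, we prove one. We show that an undithered ADC, placed between a suitable all-pass filter and its inverse, acts asymptotically as a linear filter with independent additive Gaussian noise. This holds for every bandlimited ergodic input with a PSD, without mixing conditions or moments beyond the second. We then show that the Gaussian input is least favorable once the phase is optimized, and we give a condition under which it is the only such input. We also show that no fixed linear design has a nontrivial guarantee over the whole class, even with dither.

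Throughout, $j$ is the imaginary unit, $\mathbb 1_B$ is an indicator function, $\|a\|^2=\mathbb E\{|a|^2\}$, and $\|a\|_1=\mathbb E|a|$. A filter is identified with its frequency response $K(f)=K^*(-f)$. Its output $Kx$ is defined in mean square through the spectral representation. We write $S^{*p}$ for a $p$-fold convolution.

## 2. System Model

### 2.1. Acquisition System

Fix an even PSD $S$ that vanishes for $|f|\ge f_{\rm nyq}/2$, with $0<\sigma^2=\int S<\infty$. Let $\mathcal E(S)$ be the class of real, zero-mean, strictly stationary, ergodic processes with PSD $S$. Its Gaussian member is denoted $x^\circ$.

The input $x\in\mathcal E(S)$ passes through a filter $H$ with $0<\sigma_y^2=\int|H|^2S<\infty$. The result $y=Hx$ is sampled at rate $f_{\rm s}=1/T_{\rm s}$ and quantized:
$$z[n]=q_b\big(y(nT_{\rm s}-\phi)\big).$$
Here $q_b$ is the uniform mid-rise quantizer with $2^b$ levels, which saturates outside its dynamic range. Its step size is fixed, since the gain is part of $H$. The clock phase $\phi$ is uniform on $[0,T_{\rm s})$, independent of $x$, and known to the decoder. This makes all signals jointly stationary, and the mean squared error at time $0$ equals the TMSE of [3].

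A *finite-memory decoder* has the output
$$r(nT_{\rm s}-\phi+t)=F\big(t,z[n-N],\dots,z[n+N]\big),\qquad 0\le t<T_{\rm s},$$
with $F$ bounded and measurable. We write $r=\Psi(x)$ for the whole chain, and $r^\circ=\Psi(x^\circ)$. We require $\mathbb E\{r^\circ(0)\mid\phi\}=0$, which can be arranged without increasing the Gaussian TMSE. An example is linear recovery,
$$r(t)=\sum_n g(t-nT_{\rm s}+\phi)\,z[n],\tag{1}$$
with a bounded, compactly supported impulse response $g$ and frequency response $G$.

We modify the chain as follows. For $M\in\mathbb N$, put $\beta=f_{\rm nyq}/(2M)$ and $B_m=\{f:(m-1)\beta\le|f|<m\beta\}$. Draw delays $d=(d_1,\dots,d_M)$ independently and uniformly from $[0,T]$, and set
$$U(f)=\sum_{m=1}^M\mathbb 1_{B_m}(f)\,e^{-j2\pi fd_m},\qquad \hat x=U^*\Psi(Ux).\tag{2}$$
The delays are drawn once and then kept fixed. The new pre-sampling filter $HU$ is therefore time-invariant, and on the signal band it differs from $H$ only in phase. The filter $P=U^*U$ is the ideal low-pass filter for that band.

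### 2.2. Problem Formulation

Fix $f_{\rm s}$ and $b$. Let $D_{\rm lin}(x,H)$ be the infimum of the TMSE over the phase of $H$ and over linear recovery, that is, mean-square limits of (1). Define $D_{\rm any}(x,H)$ in the same way, allowing every measurable function of $(\phi,z)$ as the estimate.

Our first goal is to determine the joint law of $(x,\hat x)$ for large $M$ and $T$. Our second goal is to find the inputs in $\mathcal E(S)$ that maximize $D_{\rm lin}$ and $D_{\rm any}$.

## 3. Dispersive Uniform ADC Based Acquisition System

We derive the equivalent noise model in Subsection 3.1 and the worst-case TMSE in Subsection 3.2. Both are discussed in Subsection 3.3.

### 3.1. Equivalent Additive Noise Model

We begin by showing that overload rules out a distribution-free guarantee for any fixed pair of filters.

**Proposition 1.** *Fix $H$ and a bounded, bandlimited linear recovery filter $G$. For every $\epsilon>0$, some $x\in\mathcal E(S)$ has TMSE at least $(1-\epsilon)\sigma^2$. This remains true if dither is added before the quantizer.*

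*Proof.* See Appendix A. ∎

For each individual input, however, the phase in (2) restores the Gaussian performance.

**Proposition 2.** *Let $M\to\infty$ and $T/M\to\infty$. For every $x\in\mathcal E(S)$, the finite-dimensional distributions of $Ux$ converge to those of $x^\circ$. For every chain $\Psi$ with a finite-memory decoder,*
$$\mathbb E\{(x(0)-\hat x(0))^2\mid d\}\;\to\;\|x^\circ(0)-(Pr^\circ)(0)\|^2$$
*in mean over the delays.*

*Proof.* See Appendix B. ∎

Our main result identifies the law of the error. Write
$$Pr^\circ=Lx^\circ+(Pr^\circ-Lx^\circ),\tag{3}$$
where $Lx^\circ$ is the orthogonal projection of $r^\circ$ onto the closed linear span of the values of $x^\circ$. Let $S_w$ be the PSD of the second term. Both $L$ and $S_w$ depend only on $S$ and $\Psi$.

**Theorem 1.** *Let $x\in\mathcal E(S)$, and let $\Psi$ have a finite-memory decoder. Let $w$ be a zero-mean stationary Gaussian process with PSD $S_w$, independent of $x$. For every bounded continuous function $c$ of finitely many values of two processes,*
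$$\lim_{M\to\infty}\limsup_{T\to\infty}\;\mathbb E\Big|\mathbb E\{c(x,\hat x)\mid d\}-\mathbb E\{c(x,Lx+w)\}\Big|=0.\tag{4}$$

*Proof.* See Appendix C. ∎

Thus, for most realizations of the delays, the system behaves like the channel $Lx+w$.

For linear recovery this channel is explicit. Let $c_p$ be the coefficients of $v\mapsto q_b(\sigma_yv)$ in the orthonormal Hermite basis. They vanish for even $p$, and $c_1>0$. Put
$$\bar S=\frac{|H|^2S}{\sigma_y^2},\qquad \Sigma(f)=\sum_{p\ge1}\sum_{k\in\mathbb Z}c_p^2\,\bar S^{*p}(f-kf_{\rm s}).$$
The classical Hermite expansion shows that $r^\circ$ has PSD $f_{\rm s}^2|G|^2\Sigma$. On the signal band,
$$L=\frac{f_{\rm s}c_1}{\sigma_y}\,GH,\qquad S_w=f_{\rm s}^2|G|^2\big(\Sigma-c_1^2\bar S\big).\tag{5}$$
Granular error, overload, and aliasing all become part of the independent Gaussian noise $w$.

### 3.2. Worst-Case TMSE

For the Gaussian input the phase of $H$ is irrelevant, and Wiener filtering in (5) gives
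$$D_{\rm lin}(x^\circ,H)=\int S\Big(1-\frac{c_1^2\bar S}{\Sigma}\Big)df,\tag{6}$$
with $0/0=0$. For unrestricted recovery, write the PSD of the process $\mathbb E\{x^\circ(t)\mid\phi,z\}$ as $\ell(f)S(f)$, where $0\le\ell\le1$.

**Theorem 2.** *Fix $S$, $f_{\rm s}$, and $b$.*

*(a) Let $D$ be either $D_{\rm lin}$ or $D_{\rm any}$. Then $D(x,H)\le D(x^\circ,H)$ for all $H$ and all $x\in\mathcal E(S)$. Hence*
$$\max_{x\in\mathcal E(S)}\ \inf_H D(x,H)=\inf_H D(x^\circ,H).\tag{7}$$
*For every $\epsilon>0$, one chain $\Psi$, chosen without knowledge of the law of $x$, attains this value within $\epsilon$ for every $x\in\mathcal E(S)$ in the limit of Proposition 2.*

*(b) Fix $H$ and $x\in\mathcal E(S)$. Let $w$ be Gaussian with PSD $\ell(1-\ell)S$ and independent of $x$. Then*
$$D_{\rm any}(x,H)\le\big\|x(0)-\mathbb E\{x(0)\mid \ell x+w\}\big\|^2\le D_{\rm any}(x^\circ,H),\tag{8}$$
*where the conditioning is on the whole process. The second inequality is strict unless $Hx$ is a Gaussian process. In particular, if $H\ne0$ almost everywhere on $\{S>0\}$, then $x^\circ$ is the unique maximizer of $D_{\rm any}(\cdot,H)$.*

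*Proof.* See Appendix D. ∎

Let $D_b$ be the mean squared error of the best $b$-bit uniform mid-rise quantizer for a standard normal variable [16].

**Corollary 1.** *If $S$ is constant on $|f|<f_{\rm nyq}/2$ and $f_{\rm s}\le f_{\rm nyq}$, then*
$$\max_{x\in\mathcal E(S)}\ \inf_H\frac{D_{\rm lin}(x,H)}{\sigma^2}=1-\frac{f_{\rm s}}{f_{\rm nyq}}(1-D_b).\tag{9}$$

*Proof.* See Appendix E. ∎

### 3.3. Discussion

The analysis in [3] leaves the phase free and uses dither to remove the dependence on the input distribution. For a saturating quantizer, Proposition 1 shows that dither cannot accomplish this. Proposition 2 and Theorem 1 show that the phase can. Design from the PSD alone is therefore justified, with the noise spectrum (5), which in general is not white.

For fixed delays and clock phase, $\hat x$ is a deterministic function of $x$. This does not conflict with the independence in (4). Sub-band $m$ of the output at time $t$ contains sub-band $m$ of the input near $t$. It also contains distortion generated by the other sub-bands $l$ near the remote times $t+d_m-d_l$, which plays the role of noise. These times are linearly dependent, and an ergodic input need not forget its past. The main work in Appendix C is to show that the resulting dependence vanishes.

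The results have the following limitations. They concern ideal filters and are asymptotic, and Proposition 1 shows that the convergence cannot be uniform over $\mathcal E(S)$. Proposition 2 permits one schedule, such as $T=M^2/f_{\rm nyq}$, for all inputs, whereas the required growth of $T$ in Theorem 1 may depend on the input. Finally, (8) is an upper bound for a given non-Gaussian input, and uniqueness is asserted for a fixed magnitude response.

## 4. Numerical Results

We evaluate the normalized TMSE for a rectangular PSD, Nyquist sampling, and linear recovery. The dithered model of [3] gives $\kappa/(1+\kappa)$, where $\kappa=\eta^2/(4^b-\frac23\eta^2)$ and $\eta=0.25b+1.75$ is the loading factor used there. The values of $D_b$ are taken from [16].

| $b$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Dithered model, overload neglected | 0.750 | 0.286 | 0.0946 | 0.0293 |
| Exact worst case (9) | 0.363 | 0.119 | 0.0374 | 0.0115 |

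The second row is 3 to 4 dB below the first. Its entries are classical for Gaussian inputs. By Corollary 1, they are asymptotically attainable for every input in $\mathcal E(S)$.

## 5. Conclusion

We studied undithered uniform ADCs with bandlimited ergodic inputs that have a PSD. With a dispersive phase, the system converges to a linear channel with independent Gaussian noise, determined by that PSD. After optimizing the phase, the Gaussian input is least favorable. It is uniquely so under unrestricted recovery when the magnitude response is fixed and passes the whole spectrum.

## Appendix A. Proof of Proposition 1

Let $p$ be the inverse Fourier transform of $\sqrt S$, and take
$$x(t)=\lambda^{-1/2}\sum_i\pm\,p(t-t_i),$$
defined in mean square, with independent fair signs and Poisson points $t_i$ of rate $\lambda$. This process is ergodic and has PSD $S$.

The process $G^*x$ has the same form with another pulse $\tilde p\in L^2$. The logarithm of the characteristic function of $(G^*x)(0)$ is
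$$\lambda\int\big(\cos(\tau\tilde p(t)/\sqrt\lambda)-1\big)dt.$$
Its modulus is at most $\int\min(2\lambda,\tau^2\tilde p^2/2)\,dt$, which vanishes as $\lambda\to0$. Since the variance is fixed, $\|(G^*x)(0)\|_1\to0$.

With or without dither, the quantizer output is bounded. Therefore
$$\mathbb E\{x(0)r(0)\}=f_{\rm s}\,\mathbb E\{z[0]\,(G^*x)(-\phi)\}\to0.$$
The TMSE is at least $\sigma^2-2\,\mathbb E\{x(0)r(0)\}$, which proves the claim. ∎

## Appendix B. Proof of Proposition 2

We identify a stationary process with its value at time $0$, and use jointly measurable versions. Let $V_t$ be the time shift, that is, the filter $e^{j2\pi ft}$. It acts on the input and the clock, but not on the delays. Put
$$P_m=\mathbb 1_{B_m},\qquad A_T=\frac1T\int_0^TV_{-t}\,dt,$$
so that $U=\sum_mV_{-d_m}P_m$. All statements about $A_T$ also hold for its adjoint $A_T^*$. Expectations, laws, and spectral measures $\mu_a$ include the average over $d$ unless we condition on it.

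We say that $a$ *converges regularly* to $a^\infty$ if its finite-dimensional distributions and second moment converge. In that case $a^2$ is uniformly integrable and $\mu_a\to\mu_{a^\infty}$ weakly.

An array $(a_m)_{m\le M}$ is *Lindeberg* if $\sum_m\mathbb E\{a_m^2\mathbb 1_{|a_m|>\epsilon}\}\to0$ for every $\epsilon>0$. To compare arrays we use
$$a^2\mathbb 1_{|a|>2\epsilon}\le4a'^2\mathbb 1_{|a'|>\epsilon}+4(a-a')^2.\tag{A1}$$

We need three standard facts.

1. The spectrum of a product lies in the closure of the sum of the spectra of its factors.
2. If $a$ has no spectrum in $(-\rho,\rho)$, then $\|A_Ta\|_1\le C\|a\|_1/(\rho T)$. Indeed, a smooth low-pass kernel of unit integral and time scale $1/\rho$ annihilates $a$. Convolution with it changes the kernel of $A_T$ by $O(1/(\rho T))$ in $L^1$.
3. The pair $(x^\circ,\phi)$ is ergodic, and each square-integrable function of it with zero mean given $\phi$ has a PSD. This follows from the Wiener chaos decomposition [17].

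To avoid the edges of the sub-bands, fix $0<\delta<1/4$. Choose a smooth, even, $1$-periodic function $\Gamma$ with values in $[0,1]$ that is zero within $\delta/2$ of the integers and one at distance at least $\delta$ from them. Set
$$Q_m(f)=\mathbb 1_{B_m}(f)\,\Gamma(f/\beta),\qquad Q=\sum_mQ_m.$$
For $l\ne m$, the product $(Q_la)(Q_ma)$ has no spectrum in $(-\delta\beta,\delta\beta)$. The sum of these products has $L^1$ norm at most $2\|a\|^2$. Hence
$$\Big\|A_T\Big((Qa)^2-\sum_m(Q_ma)^2\Big)\Big\|_1\le\frac{C\|a\|^2}{\delta\beta T}.\tag{A2}$$

**Lemma 1.** *Suppose that, as $M,T\to\infty$, the process $a$ converges regularly to an ergodic process $a^\infty$ with atomless spectral measure. Then:*

*(i) $A_T(a^2)$ and $\mathbb E\{a^2\mid d\}$ converge to $\|a^\infty\|^2$ in $L^1$;*

*(ii) the array $(Q_ma)$ is Lindeberg.*

*Proof.* (i) By the mean ergodic theorem, some finite convex combination $J$ of shifts brings $(a^\infty)^2$ within $\epsilon$ of $\|a^\infty\|^2$ in $L^1$. By regular convergence, $J(a^2)$ is eventually within $2\epsilon$ of this constant. The claim follows because $\|A_T(1-J)a^2\|_1=O(1/T)$ and $\mathbb E\{(1-J)a^2\mid d\}=0$.

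(ii) Let $k$ be the inverse Fourier transform of $\Gamma\mathbb 1_{[0,1]}$, which is a Schwartz function. Then $Q_ma=2\operatorname{Re}\alpha_{m-1}$, where
$$\alpha_m=\int k(s)\,a(-s/\beta)\,e^{j2\pi ms}\,ds.$$
Periodization, Parseval's identity, and the Cauchy–Schwarz inequality give
$$\sum_m|\alpha_m|^2\le\Big(\sup_s\sum_n|k(s+n)|\Big)\int|k(s)|\,a(-s/\beta)^2\,ds.$$
The right side is a constant times an average of shifts of $a^2$, so it is uniformly integrable. It therefore suffices to show that $\mathbb E\max_m|\alpha_m|\to0$.

Choose $t_0>0$ such that the sequence $a^\infty(nt_0)$ is ergodic. Only countably many values are excluded. Put
$$\Xi_N(a)=\sup_\theta\Big|\frac1N\sum_{n=1}^Na(-nt_0)e^{jn\theta}\Big|.$$
Substitute $s+n\beta t_0$ for $s$ in $\alpha_m$ and average over $n\le N$. This yields
$$\mathbb E\max_m|\alpha_m|\le\mathbb E\{\Xi_N(a)\}\int|k|+N\beta t_0\|a\|_1\int|k'|.$$
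For fixed $N$, the right side tends to $\mathbb E\{\Xi_N(a^\infty)\}\int|k|$. The uniform Wiener–Wintner theorem [18], [19] states that $\Xi_N\to0$, almost surely and in mean, for every square-integrable ergodic sequence with atomless spectral measure. Letting $N\to\infty$ proves (ii). ∎

**Lemma 2.** *Let $a=Kx$ with $\int|K|^2S<\infty$, and put $a_m=P_ma$. Then $(a_m)$ is Lindeberg. If $M\to\infty$ and $T/M\to\infty$, then $Ua$ converges in law to $\mathcal N(0,\|a\|^2)$.*

*Proof.* The indicator of $\{\operatorname{dist}(f/\beta,\mathbb Z)\le\delta\}$ converges weakly to $2\delta$ as $\beta\to0$. Since $a$ has a PSD,
$$\limsup_M\sum_m\|(P_m-Q_m)a\|^2\le2\delta\|a\|^2.$$
Lemma 1(ii) and (A1), followed by $\delta\to0$, prove the Lindeberg property. The same bound, (A2), and the ergodic theorem for $a^2$ give $A_T\sum_ma_m^2\to\|a\|^2$ in $L^1$.

Given $x$, the terms of $Ua=\sum_ma_m(-d_m)$ are independent. Their means $A_Ta_m$ satisfy
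$$\Big\|\sum_mA_Ta_m\Big\|^2=\sum_m\|A_Ta_m\|^2=\|A_Ta\|^2\to0.$$
Their second moments sum to $A_T\sum_ma_m^2$, and their conditional Lindeberg sum tends to zero in mean. The Lindeberg–Feller theorem, applied conditionally along almost surely convergent subsequences, completes the proof. ∎

We now prove Proposition 2. By Lemma 2, finitely many linear functionals of $Ux$ converge jointly to those of $x^\circ$, and their second moments agree exactly.

Let $r=\Psi(Ux)$. For fixed $\phi$, each value of $r$ is a bounded function of finitely many such functionals, and this function is continuous outside a Gaussian null set. Thus $(Ux,r)$ converges regularly to $(x^\circ,r^\circ)$.

For any finite combination $K$ of shifts, we have $\|(P-K)r\|\to\|(P-K)r^\circ\|$, because $\mu_{r^\circ}$ has no atoms. This limit can be made arbitrarily small by the choice of $K$. Hence $Ux-Pr$ converges regularly to $x^\circ-Pr^\circ$.

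Finally, $x-\hat x=U^*(Ux-Pr)$, and for every $d$ the filter $U^*$ preserves power on the signal band. Lemma 1(i) gives the claim. ∎

## Appendix C. Proof of Theorem 1

In this appendix, limits are taken first in $T$ and then in $M$. In particular, any quantity that vanishes as $T\to\infty$ for each fixed $M$ is $o(1)$.

Fix finitely many times $t_i$, and put $\mathbf y=((HUx)(t_i))_i$ and $\mathbf y^\circ=((Hx^\circ)(t_i))_i$. We first treat a smooth nonlinearity that has no linear part.

**Lemma 3.** *Let $\chi(t,\mathbf v)$ be real, smooth, and $T_{\rm s}$-periodic in $t$, with bounded first and second derivatives in $\mathbf v$. Assume that*
$$\mathbb E\chi(t,\mathbf y^\circ)=0\ \text{ for all }t,\qquad \mathbb E\nabla_{\mathbf v}\chi(\phi,\mathbf y^\circ)=0.$$
*Put $\xi=\chi(\phi,\mathbf y)$, $\xi^\circ=\chi(\phi,\mathbf y^\circ)$, and $s=\|P\xi^\circ\|$. For every bounded measurable function $Z$ of the path $x$ and every $\tau\in\mathbb R$,*
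$$\mathbb E\{Ze^{j\tau U^*\xi}\}\to\mathbb E\{Z\}\,e^{-\tau^2s^2/2}.$$

*Proof.* As in Appendix B, $\xi$ and $P\xi$ converge regularly to $\xi^\circ$ and $P\xi^\circ$, and Lemma 1 applies to both. Take $\delta=1/(6N)$ with $N\in\mathbb N$.

*Step 1: The edges of the sub-bands carry little power.* Fix an integer $n\ne0$ and two linear functionals $a,a'$ of $x$. The conditional central limit argument of Lemma 2 applies to $a+V_{n/\beta}a'$. The Lindeberg property and the estimate of the means hold for each summand. The sum of the conditional second moments tends to $\|a+V_{n/\beta}a'\|^2$ as $T\to\infty$, by ergodicity. This tends to $\|a\|^2+\|a'\|^2$ as $M\to\infty$, by the Riemann–Lebesgue lemma.

Thus $(\mathbf y,V_{n/\beta}\mathbf y)$ converges to two independent copies of $\mathbf y^\circ$. The clock offset $n/\beta$ ranges over a compact circle, and $\chi$ is centered for every $t$. With uniform integrability, this gives $\mathbb E\{\xi\,V_{n/\beta}\xi\}\to0$.

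Wherever $P\ne Q$, the filter $N^{-1}\sum_{n=1}^NV_{n/\beta}$ has real part at least $1/2$. Therefore
$$\limsup\|(P-Q)\xi\|^2\le\frac{4\|\xi^\circ\|^2}{N}=24\,\delta\,\|\xi^\circ\|^2.\tag{A3}$$

*Step 2: A sub-band hardly affects its own distortion.* Let $\mathbf x_m=((P_mHx)(t_i))_i$ and $\mathbf y_m=V_{-d_m}\mathbf x_m$. Define
$$\xi_m=\chi(\phi,\mathbf y-\mathbf y_m),\qquad \mathbf u_m=\nabla_{\mathbf v}\chi(\phi,\mathbf y-\mathbf y_m).$$
Neither depends on $d_m$. In the Taylor expansion below, the remainder is at most $C\min(|\mathbf y_m|,|\mathbf y_m|^2)$. The Lindeberg property in Lemma 2 therefore gives
$$\xi-\xi_m=\mathbf u_m^{\mathsf T}\mathbf y_m+\eta_m,\qquad\sum_m\|\eta_m\|^2\to0.\tag{A4}$$
We claim that
$$\sum_m\|P_m(\xi-\xi_m)\|^2\to0.\tag{A5}$$

By (A4), it suffices to treat one coordinate $u_my_m$ of the linear term. Let $x_m$ and $u$ be the corresponding coordinates of $\mathbf x_m$ and $\nabla_{\mathbf v}\chi(\phi,\mathbf y)$. Fix $\rho>0$. Let $\theta$ be the trapezoid that equals one on $[-\rho,\rho]$ and zero outside $[-2\rho,2\rho]$, and put
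$$\Pi_m(f)=1-\prod_{i=-1}^1\big(1-\theta(f-2im\beta)\big).$$
The impulse responses of these filters are uniformly bounded in $L^1$. Hence the variables $\Pi_mu_m$ are uniformly bounded.

Once $2\beta<\rho$, we have $\Pi_m=1$ on a neighborhood of the closure of $B_m-B_m$. By Fact 1, $P_m$ then annihilates $((1-\Pi_m)u_m)\,y_m$. Averaging over $d_m$ and using the ergodic theorem for $x_m^2$, we get
$$\sum_m\|P_m(u_my_m)\|^2\le\sum_m\mathbb E\{(\Pi_mu_m)^2A_T(x_m^2)\}=\sum_m\|\Pi_mu_m\|^2\|x_m\|^2+o(1).$$
We may replace $u_m$ by $u$ in the last sum, because $\max_m\|u-u_m\|\le C\max_m\|\mathbf x_m\|\to0$.

If $|f|>2\rho$, then $\Pi_m(f)\ne0$ requires $m\beta$ to be within $\rho$ of $|f|/2$. Consequently,
$$\sum_m\|\Pi_mu\|^2\|x_m\|^2\le\sigma_y^2\,\mu_u([-2\rho,2\rho])+C\sup_I\int_I|H|^2S,$$
where $I$ ranges over intervals of length $4\rho$. The weak limit of $\mu_u$ belongs to an ergodic process with zero mean, so it has no atom at zero. Taking limits and then letting $\rho\to0$ proves (A5).

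*Step 3: The two occurrences of a delay decorrelate.* The delay $d_m$ appears in both $U$ and $U^*$. Let $\mathbb E_m$ denote the average over $d_m$ alone, and put
$$X_m=V_{d_m}Q_m\xi_m,\qquad R_m=\sum_{l\ne m}V_{d_l}Q_l.$$
We claim that, for fixed $M$ and $m$,
$$\big\|\mathbb E_m\{X_m\,R_m(\mathbf u_m^{\mathsf T}\mathbf y_m)\}\big\|_1\to0\quad\text{as }T\to\infty.\tag{A6}$$

Fix the other delays and one coordinate. We can write $R_m=\int\kappa(t)V_t\,dt$, where $\kappa$ does not depend on $d_m$ and $\int|\kappa|$ is bounded in terms of $M$ and $\delta$. Then
$$R_m(u_my_m)=\int\kappa(t)\,(V_tu_m)\,(V_{t-d_m}x_m)\,dt.$$
The factor $V_tu_m$ is bounded and does not depend on $d_m$. After a shift by $-t$, it therefore suffices to show that
$$\epsilon_T=\sup_{\|a\|\le1}\Big\|\frac1T\int_0^T(V_va)(V_{-v}x_m)\,dv\Big\|_1\to0.$$
By duality and stationarity,
$$\epsilon_T=\sup_{|\zeta|\le1}\Big\|\frac1T\int_0^T(V_{-v}\zeta)(V_{-2v}x_m)\,dv\Big\|.$$

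We apply van der Corput's argument, as is customary for Furstenberg's double averages [20]. Average the integrand over translations $v\mapsto v+h$ with $0\le h\le\Lambda$, at a cost of $O(\Lambda/T)$. Then apply Jensen's inequality in $v$, expand the square, and shift each expectation by $v$. Since $|\zeta|\le1$, this gives
$$\epsilon_T^2\le\frac1{\Lambda^2}\int_0^\Lambda\!\!\int_0^\Lambda\big\|A_T\big((V_{-2h}x_m)(V_{-2h'}x_m)\big)\big\|_1\,dh\,dh'+O(\Lambda/T).$$
As $T\to\infty$, the integrand converges boundedly to $|\mathbb E\{x_m(0)\,x_m(2h-2h')\}|$, by the ergodicity of $x$. Since $x_m$ has a PSD, its autocorrelation vanishes at infinity. Letting $\Lambda\to\infty$ proves (A6).

*Step 4: The characteristic function.* We use the Stein–Tikhomirov method [21]. Put
$$W=U^*Q\xi,\qquad W_m=R_m\xi_m,\qquad Y_m=W-W_m.$$
The variable $W_m$ does not depend on $d_m$. For fixed delays, different sub-bands are orthogonal and $R_m$ is a contraction. Hence (A4) and (A5) give
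$$\Big\|W-\sum_mX_m\Big\|\to0,\qquad Y_m=X_m+R_m(\mathbf u_m^{\mathsf T}\mathbf y_m)+\eta_m',\qquad\sum_m\|\eta'_m\|^2\to0.\tag{A7}$$
They also show that $\sum_m\|X_m\|^2$ and $\sum_m\|Y_m\|^2$ are bounded. By Lemma 1(ii), (A5), and (A1), the array $(X_m)$ is Lindeberg.

Let $\Phi(\tau)=\mathbb E\{Ze^{j\tau W}\}$. All estimates below are uniform for bounded $\tau$. By (A7),
$$\Phi'(\tau)=j\sum_m\mathbb E\{Ze^{j\tau W_m}X_me^{j\tau Y_m}\}+o(1).$$
Expand $e^{j\tau Y_m}=1+j\tau Y_m+O(\min(|Y_m|,Y_m^2))$ and consider the three terms.

- The constant term contributes $o(1)$. Indeed, $\mathbb E_mX_m=A_T^*Q_m\xi_m$, and Fact 2 applies because $Q_m$ vanishes near zero.
- The remainder contributes at most $C\epsilon\sum_m\|Y_m\|^2$ on the events $\{|X_m|\le\epsilon\}$. On their complements it contributes $o(1)$, by Cauchy–Schwarz and the Lindeberg property. Since $\epsilon$ is arbitrary, its total is $o(1)$.
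- In the linear term, (A6) and (A7) allow us to replace $X_mY_m$ by $s_m^2:=\mathbb E_m\{X_m^2\}$.

We may then replace $W_m$ by $W$ in the exponent. The error is at most $C\sum_m\mathbb E\{s_m^2\min(1,|Y_m|)\}$. This is $o(1)$, because $s_m^2\le\epsilon s_m+\mathbb E_m\{X_m^2\mathbb 1_{|X_m|>\epsilon}\}$ and $\sum_m\mathbb E\{s_m|Y_m|\}$ is bounded. Thus
$$\Phi'(\tau)=-\tau\,\mathbb E\Big\{Ze^{j\tau W}\sum_ms_m^2\Big\}+o(1).$$

Using (A5), (A2), (A3), and Lemma 1(i), we obtain in $L^1$
$$\sum_ms_m^2=A_T^*\sum_m(Q_m\xi_m)^2=A_T^*\big((Q\xi)^2\big)+o(1)=s^2+O(\sqrt\delta)+o(1),$$
where the constant in $O(\sqrt\delta)$ does not depend on $\delta$. Solving the resulting differential equation gives
$$\Phi(\tau)=\mathbb E\{Z\}e^{-\tau^2s^2/2}+O(\sqrt\delta)+o(1).$$
By (A3), $\|U^*\xi-W\|\le O(\sqrt\delta)+o(1)$. Letting $\delta\to0$ proves the lemma. ∎

We now prove Theorem 1. Let $K$ be a real finite combination of shifts, and let $r=\Psi(Ux)$. Choose times $t_i$ and a real trigonometric polynomial $\psi$, $T_{\rm s}$-periodic in its first argument, such that
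$$\|Kr^\circ-\psi(\phi,\mathbf y^\circ)\|\le\epsilon.$$
Such polynomials are dense among the square-integrable functions of $(\phi,Hx^\circ)$. Subtracting $\mathbb E\psi(t,\mathbf y^\circ)$ from $\psi(t,\cdot)$ does not increase the error, so we may assume that this mean vanishes. The continuity argument of Appendix B gives $\limsup\|Kr-\psi(\phi,\mathbf y)\|\le\epsilon$.

Put $\mathbf a=\mathbb E\nabla_{\mathbf v}\psi(\phi,\mathbf y^\circ)$ and $\chi(t,\mathbf v)=\psi(t,\mathbf v)-\mathbf a^{\mathsf T}\mathbf v$. Then $\chi$ satisfies the hypotheses of Lemma 3. With $L_0=\sum_ia_iV_{t_i}H$, we have
$$U^*\psi(\phi,\mathbf y)=L_0x+U^*\xi.$$
By Gaussian integration by parts, $L_0x^\circ$ is the projection of $\psi(\phi,\mathbf y^\circ)$ onto the linear span of $x^\circ$. Comparison with (3) gives $\|(L_0-KL)x\|\le\epsilon$ and $\big|\,s-\|Kw\|\,\big|\le\epsilon$.

Apply Lemma 3 with $Ze^{jL_0x}$ in place of $Z$, and let $\epsilon\to0$. This yields
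$$\mathbb E\{Ze^{jK\hat x}\}\to\mathbb E\{Ze^{jKLx}\}\,e^{-\|Kw\|^2/2}.$$
Hence, averaged over the delays, the finite-dimensional distributions of $(x,\hat x)$ converge to those of $(x,Lx+w)$.

It remains to condition on $d$. The limiting pair is ergodic, because $x$ is ergodic and the independent Gaussian process $w$ is mixing. Let $\bar c=\mathbb E\{c(x,Lx+w)\}$, and choose a finite convex combination $J$ of shifts with $\|Jc(x,Lx+w)-\bar c\|_1\le\epsilon$. The pair $(x,\hat x)$ is stationary given $d$, so
$$\big\|\mathbb E\{c(x,\hat x)\mid d\}-\bar c\big\|_1\le\|Jc(x,\hat x)-\bar c\|_1\le\epsilon+o(1).$$
This proves (4). ∎

## Appendix D. Proof of Theorem 2

(a) An all-pass filter preserves the law of $x^\circ$. Both optimal estimates are projections onto shift-invariant subspaces, so they commute with that filter. Hence the Gaussian errors do not depend on the phase of $H$.

These errors are approached by finite-memory decoders. For linear recovery this holds by definition. For unrestricted recovery, use
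$$r_N^\circ(0)=\mathbb E\{x^\circ(0)\mid\phi,z[-N],\dots,z[N]\}.$$
This decoder has zero mean given $\phi$. It is bounded because the probabilities of the finitely many output patterns do not depend on $\phi$. By martingale convergence, it tends in mean square to the full conditional mean $r_\infty^\circ$.

Since $\|x^\circ-Pr^\circ\|\le\|x^\circ-r^\circ\|$ and $U^*$ preserves the linearity of the recovery, all statements in (a) follow from Proposition 2.

(b) The error $x^\circ-r_\infty^\circ$ is orthogonal to all shifts of $r_\infty^\circ$. It therefore has PSD $(1-\ell)S$, and the decomposition (3) of $r_\infty^\circ$ has $L=\ell$ and $S_w=\ell(1-\ell)S$.

Put $v=\ell x+w$. Apply Theorem 1 to the decoders in (a), and let $N\to\infty$. The laws of $(x,\hat x)$ then approach that of $(x,v)$. Bounded continuous functions of finitely many values of $v$ approximate $\mathbb E\{x(0)\mid v\}$ in mean square. Applying these functions to $\hat x$, and selecting delays that do at least as well as the average, proves the first inequality in (8). The second follows from
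$$\|x-v\|^2=\int\big((1-\ell)^2+\ell(1-\ell)\big)S=\int(1-\ell)S=D_{\rm any}(x^\circ,H).$$

For strictness, we first show that $0<\ell<1$ almost everywhere on $\{|H|^2S>0\}$. The optimal linear estimate is a shift-invariant projection of $r_\infty^\circ$, so $\ell\ge c_1^2\bar S/\Sigma>0$ there. Suppose that $\ell=1$ on a subset of positive measure. The component of $x^\circ$ in that set would then be recovered without error from $bf_{\rm s}$ bits per second. This is impossible, since a nonzero Gaussian process with a PSD has positive distortion at every finite rate [22].

Now suppose that the second inequality in (8) is an equality. Then $\mathbb E\{x(t)\mid v\}=v(t)$ for all $t$. Since $w=v-\ell x$, every bounded filter $K$ satisfies
$$\mathbb E\{Kw\mid v\}=K(1-\ell)v=:Y.$$
Gaussian integration by parts in $w$ gives
$$\mathbb E\{Ye^{j\tau Y}\}=\mathbb E\{(Kw)e^{j\tau Y}\}=j\tau\Big(\int|K|^2(1-\ell)S_w\Big)\mathbb E\{e^{j\tau Y}\}.$$
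Thus $Y$ is Gaussian. It is the sum of $K\ell(1-\ell)x$ and an independent Gaussian variable, so $K\ell(1-\ell)x$ is Gaussian as well.

Because $\ell(1-\ell)>0$ on $\{|H|^2S>0\}$, every linear functional of $Hx$ is a mean-square limit of such variables. Hence $Hx$ is Gaussian. If $H\ne0$ almost everywhere on $\{S>0\}$, the same argument applies to $x$ itself. ∎

## Appendix E. Proof of Corollary 1

By (6) and (7), it suffices to show that $\max_H\int c_1^2\bar S/\Sigma=f_{\rm s}(1-D_b)$. The upper bound is a stationary counterpart of the bound for isotropic Gaussian vectors in [8]. We give a direct proof.

Let $s$ be the periodization of $\bar S$, which is an even probability density on the circle $\mathbb R/f_{\rm s}\mathbb Z$. For $p=2i+1$, put $\nu=s^{*i}$. With the convention $0\cdot\infty=0$, Jensen's inequality gives
$$\int\frac{s}{s*\nu*\nu}\le\int s\cdot\Big(\nu*\frac1{s*\nu}\Big)=\int\frac{s*\nu}{s*\nu}\le f_{\rm s}.$$
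Let $C_q=\sum_pc_p^2$. A second application of Jensen's inequality yields
$$\int_{\mathbb R}\frac{c_1^2\bar S}{\Sigma}=\int\frac{c_1^2\,s}{\sum_pc_p^2s^{*p}}\le\frac{c_1^2}{C_q^2}\sum_pc_p^2\int\frac{s}{s^{*p}}\le f_{\rm s}\frac{c_1^2}{C_q}.$$

The number $1-c_1^2/C_q$ is the error in estimating a standard normal variable by the best multiple of the quantizer output. Its reconstruction levels are symmetric and equally spaced, and moving the thresholds to their midpoints cannot increase the error. Hence $1-c_1^2/C_q\ge D_b$.

Equality holds throughout when $H$ is an ideal low-pass filter with cut-off $f_{\rm s}/2$ and optimal gain, since $s$ is then constant. ∎
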